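\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\FF}{\mathcal F}

\title{A Square Law for Recovery from Overload\\ in Networks of Large-Scale Service Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a network of Markovian many-server queues with abandonment, in which one system may send customers to another only when a weighted difference of their queue lengths reaches an activation threshold. Shared customers are served more slowly, so the help can itself create congestion. We ask how large the thresholds must be for every network to recover once an overload is over. Take identical pools of $n$ agents, with service rate $1$ for their own customers, service rate $\mu<1$ for shared customers, and abandonment rate $\theta>0$. We prove that a threshold $kn$ with $k>(1-\mu)^2/(4\theta\mu)$ gives exponentially fast recovery on fluid scale, in every network, from every initial state and with any release thresholds. A link-by-link version holds for unequal pools. We then prove that the square is the right order. For each $\theta$ there is $c>0$ such that the guarantee fails whenever $1/2\le\mu<1$ and $0<k\le c(1-\mu)^2$. On a sufficiently long one-directional ring, loaded at or slightly below capacity, one surge of suitable duration at one system then starts a wave of congestion. With high probability the wave circles the ring for a time exponential in $n$, and each pool that it passes comes to devote $99\%$ of its agents to shared customers.
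\end{abstract}

\section{Introduction}

\subsection{An Overload Control for Many Systems}

Large service systems, such as call centers, are usually staffed to meet their own demand. They can protect each other against unexpected overloads by sharing customers. An automatic rule for sharing should start the help when it is needed, and it should let the systems return to normal when the need has passed.

For two systems, Perry and Whitt \cite{PW15} proposed the fixed-queue-ratio control with activation and release thresholds (FQR-ART), refining the control of \cite{PW09,PW13}. A system receives help when its queue exceeds a multiple of the other queue by an \emph{activation threshold}. Help is withheld while the number of customers shared in the opposite direction exceeds a \emph{release threshold}. Using simulation and a fluid model, they concluded that the activation thresholds should be proportional to the number of agents, with the constant of proportionality to be checked numerically. They named the extension to more than two systems as the open problem of greatest engineering importance.

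This paper treats the two issues together. We seek the smallest activation threshold that guarantees recovery however the systems are connected. A small threshold is desirable, because abandonment bounds the queues, so that a large threshold leaves moderate overloads undetected.

\subsection{Congestion Collapse}

Recovery can fail because sharing is inefficient. Agents who serve another class work more slowly, and the lost capacity can generate further sharing. The simulations in \cite{PW15} show two systems passing congestion back and forth. In \cite{PW16}, Perry and Whitt proved that the fluid limit of a symmetric two-pool model has a periodic orbit for suitable parameters. They attribute this collapse to excessive inefficient sharing, together with the delay that the release thresholds impose when sharing changes direction.

We show that a network can collapse with arbitrarily slight inefficiency and no such delay. Our example is the \emph{long chain}, a ring in which each pool can help one neighbor. It is a standard design for limited flexibility \cite{JG95,WW05}, and with two pools it is the X model of \cite{PW15}. With three or more pools, no pair shares in both directions, so the release thresholds never act.

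\subsection{New Contribution: A Square Law for the Thresholds}

Consider identical pools of $n$ agents with Poisson arrivals and exponential service and patience times. Let the service rates be $1$ for own customers and $\mu$ for shared customers, and let the abandonment rate be $\theta>0$. Let $k^*$ be the infimum of those $k$ for which the threshold $kn$ guarantees fluid-scale recovery in every directed network; see \S\ref{secResults}. We prove that
\begin{equation}\label{square}
c(\theta)\,(1-\mu)^2\;\le\;k^*\;\le\;\frac{(1-\mu)^2}{4\theta\mu},\qquad \tfrac12\le\mu<1,
\end{equation}
where $c(\theta)>0$.

The upper bound comes from Theorem \ref{thRecovery}, an inequality for the stochastic system at every $n$. It allows unequal pools, arbitrary service rates and time-varying arrival rates. Its condition is checked one link at a time, and its recovery rate does not depend on the size of the network. The main examples in \cite[\S7]{PW15} have $\mu=0.8$, $\theta=0.5$ and $k=0.3$. With those rates, any $k>0.025$ suffices on fluid scale in every network.

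The lower bound comes from Theorem \ref{thCollapse} and takes most of the paper. Under normal loading, the fluid model of the long chain has only one stationary point, which is locally stable and has no sharing. The collapse is a traveling wave. We show that one local surge creates the wave, and that the wave survives small persistent perturbations, including the noise in the stochastic system.

Here is a heuristic reason for the square. Put $\ep=1-\mu$. Each shared customer costs $\ep/\mu$ extra units of work. A pool filled with shared customers builds a queue of about $n\ep/\theta$. A transfer requires a drop of $kn$ in queue length, so displaced work can be passed along about $\ep/(\theta k)$ links, and it pays the extra cost on each. Congestion can reproduce itself when $\ep^2/(\theta\mu k)$ is large.

\subsection{Other Related Literature}

\paragraph{Instability Caused by Routing.}
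Alternative routing can give a loss network an inefficient second fixed point, and trunk reservation is the classical remedy \cite{K91}. Gurvich and Whitt \cite{GW09} give conditions under which queue-ratio controls work well in many-server systems at normal load. Stolyar and Yudovina \cite{SY13} show that a natural load-balancing rule can make the fluid equilibrium locally unstable when service rates depend on both class and pool. In our example there is neither a second fixed point nor a local instability. Kim, Zheng and Brown \cite{KZB24} give empirical evidence that congestion spreads between neighboring hospital units. We know of no earlier determination of the order of the threshold needed for recovery in all networks.

\paragraph{Methods.}
Theorem \ref{thRecovery} uses a quadratic drift argument in the tradition of \cite{TE92}, with an added charge for shared customers in service. The fluid model is a differential inclusion in the sense of Filippov \cite{F88}. As in the sandpile models of \cite{AEW96}, mass moves only where the slope has reached a critical value. To pass to the stochastic system we synchronize two trajectories by linear feedback, an idea familiar from data assimilation \cite{AOT14}.

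\subsection{Organization of the Rest of the Paper}

The model and the main results are in \S\ref{secModel}, and recovery is proved in \S\ref{secRecovery}. In \S\ref{secFluid} we introduce the fluid model of the long chain. We analyze one moving front in \S\ref{secFront}, and combine two fronts into a rotating wave in \S\ref{secWave}. In \S\ref{secStoch} we return to the stochastic system. Conclusions are in \S\ref{secConclude}.

\section{The Time-Varying Network Model}\label{secModel}

There are $N$ systems and a scale parameter $n$. System $j$ has a customer class, an unlimited queue and a pool of $nm_j$ agents. Class $j$ arrives in a Poisson process with bounded rate $n\lm_j(t)$, and each waiting class-$j$ customer abandons at rate $\theta_j>0$. A set $E$ of \emph{links} $(i,j)$, $i\ne j$, lists the pools $j$ that can help class $i$. Service of class $i$ in pool $j$ is exponential with rate $\mu_{i,j}>0$ and is never interrupted. All primitives are independent, and the initial state is deterministic.

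Let $Q_j$ be the length of queue $j$, let $I_j$ be the number of free agents in pool $j$, and let $Z_{i,j}$ be the number of class-$i$ customers in pool $j$. A bar denotes division by $n$. The \emph{inefficiency} of a link is $\ep_{i,j}\equiv(\mu_{j,j}-\mu_{i,j})^+$.

\subsection{Threshold Controls}

Fix weights $w_j>0$ and thresholds $k_{i,j}>0$. A \emph{threshold control} is any nonanticipating rule, assigning customers one at a time, with two properties.
\begin{enumerate}
\item[(i)] No agent stays idle while his own queue is nonempty.
\item[(ii)] A class-$i$ customer is assigned to a pool $j\ne i$ only if, just before the assignment,
\[
I_i=0\quad\text{and}\quad w_iQ_i-w_jQ_j\ge nk_{i,j}.
\]
\end{enumerate}
An arrival counts in its queue until it is assigned. Property (ii) permits sharing but does not require it, so release thresholds and other restrictions on sharing are allowed. FQR-ART with ratio parameters $r_{1,2}\ge r_{2,1}$ is a threshold control with $w_1=1$ and $w_2=r_{2,1}$.

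A network is \emph{homogeneous} if $m_j=w_j=\mu_{j,j}=1$ and $\theta_j=\theta$ for all $j$, while $\mu_{i,j}=\mu<1$ and $k_{i,j}=k$ on all links. We then write $\ep\equiv1-\mu$.

\subsection{The Long Chain}

The \emph{long chain} is the homogeneous network with links $(j-1,j)$, indices being taken modulo $N$, under the following threshold control. An arrival takes an idle agent of its own pool if there is one, and otherwise joins its queue. A free agent of pool $j$ takes a customer from queue $j-1$ whenever $Q_{j-1}-Q_j>nk$, and otherwise serves queue $j$. For $N\ge3$ this is the FQR-ART rule with unit ratios on each link. The release condition always holds, because $Z_{j,j-1}\equiv0$.

\subsection{The Main Results}\label{secResults}

We measure congestion and excess load by
\[
V\equiv\sum_j\frac{w_j}2\,\bar Q_j\Big(\bar Q_j+\frac1n\Big)+\sum_{(i,j)\in E}k_{i,j}\bar Z_{i,j},
\qquad \beta_j(t)\equiv(\lm_j(t)-m_j\mu_{j,j})^+ .
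\]

\begin{theorem}[rapid recovery in every network]\label{thRecovery}
Suppose that, for some $\sigma\in(0,1)$,
\begin{equation}\label{cond}
\frac{w_jm_j\ep_{i,j}^2}{4\theta_j\mu_{i,j}}\le\sigma^2k_{i,j}\quad\text{for all }(i,j)\in E.
\end{equation}
Let $\gamma\equiv(1-\sigma)\min\{\min_j\theta_j/2,\ \min_E\mu_{i,j}\}$. Then, for every threshold control, every initial state, every $n$ and every $t\ge0$,
\[
\mathbb E V(t)\le e^{-\gamma t}V(0)+\int_0^te^{-\gamma(t-s)}\sum_jw_j\left(\frac{\beta_j(s)^2}{2(1-\sigma)\theta_j}+\frac{\lm_j(s)}n\right)ds .
\]
\end{theorem}

After the overload ends, $\mathbb EV$ thus decays at rate $\gamma$ to a level of order $1/n$ per system. On fluid scale, the total congestion $\int\mathbb EV\,dt$ caused by a local incident has a bound that does not grow with the network.

\begin{theorem}[congestion collapse in the long chain]\label{thCollapse}
For each $\theta>0$ there are positive constants $\alpha_0$, $c$ and $C$ with the following property. Consider the long chain with
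\begin{equation}\label{regime}
\tfrac12\le\mu<1,\qquad k=\ep^2\alpha^3,\quad 0<\alpha\le\alpha_0,\qquad N\ge\frac{C\log(1/k)}{\ep\alpha^2}.
\end{equation}
There is $S_0\in(0,C\log(1/\alpha)]$ such that, for each $S\in[S_0,S_0+1]$, there are $\zeta,b>0$, not depending on $n$, for which the following holds.

Let $\lm_0(t)=4$ on $[0,S)$, and let all arrival rates otherwise equal a constant $\lm\in[1-\zeta,1]$. Start with no queues, no shared customers and at most $\zeta n$ idle agents in each pool. Call pool $j$ \emph{collapsed} if $\bar Z_{j-1,j}\ge0.99$. Then, for all large $n$, with probability at least $1-e^{-bn}$:
\begin{enumerate}
\item[(a)] at every time in $[S,e^{bn}]$, at least $c\log(1/\alpha)/(\ep\alpha^2)$ pools are collapsed;
\item[(b)] every pool is collapsed at some time in every subinterval of $[S,e^{bn}]$ of length $2N\ep\alpha^2$.
\end{enumerate}
\end{theorem}

If $\alpha^3\le\ep$, then $\log(1/k)\le9\log(1/\alpha)$. For the smallest $N$ in \eqref{regime}, the fraction of collapsed pools is then bounded below by a constant depending only on $\theta$, however close $\mu$ is to $1$.

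To combine the theorems, call $k$ \emph{safe} for $(\mu,\theta)$ if
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\ \mathbb E\Big[\sum_j\bar Q_j(t)+\sum_E\bar Z_{i,j}(t)\Big]=0
\]
for every homogeneous network, every sequence of threshold controls, all initial states with $\bar Q_j(0)$ bounded in $n$, and all bounded arrival rates that are eventually at most $1$. Let $k^*$ be the infimum of the safe values.

\begin{corollary}[the square law]
For $\theta>0$ and $1/2\le\mu<1$, every $k>(1-\mu)^2/(4\theta\mu)$ is safe, and no $k\le\alpha_0^3(1-\mu)^2$ is safe. Hence \eqref{square} holds with $c(\theta)=\alpha_0^3$.
\end{corollary}

\section{Rapid Recovery in Every Network}\label{secRecovery}

\begin{proof}[Proof of Theorem \ref{thRecovery}]
Let $X_j\equiv Q_j-I_j$ and $f(x)\equiv x^+(x^++1)/2$, so that $f(x)-f(x-1)=x^+$ for integer $x$. Once the assignments at any instant are complete, $Q_j=X_j^+$ by (i). Then $n^2V$ equals
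\begin{equation}\label{Lyap}
\sum_jw_jf(X_j)+n\sum_Ek_{i,j}Z_{i,j}.
\end{equation}

No assignment increases \eqref{Lyap}. An assignment within a system does not change it. An assignment along $(i,j)$ lowers $X_i$ by one, and raises $X_j$ and $Z_{i,j}$ by one. Just before it, $X_i=Q_i$ and $X_j+1\le Q_j$. The change is therefore at most $-w_iQ_i+w_jQ_j+nk_{i,j}\le0$.

An arrival to system $j$ raises $f(X_j)$ by at most $Q_j+1$. An abandonment or a service completion there lowers it by $Q_j$. If $Q_j>0$, then pool $j$ is full, and its completion rate is at least $n(m_j\mu_{j,j}-L_j)$, where $L_j\equiv\sum_{i\ne j}\ep_{i,j}\bar Z_{i,j}$. So the drift of $V$ is at most
\begin{equation}\label{drift}
\sum_jw_j\Big(\frac{\lm_j}n+\beta_j\bar Q_j+L_j\bar Q_j-\theta_j\bar Q_j^2\Big)-\sum_Ek_{i,j}\mu_{i,j}\bar Z_{i,j}.
\end{equation}
The Cauchy--Schwarz inequality gives $L_j^2\le m_j\sum_{i\neq j}\ep_{i,j}^2\bar Z_{i,j}$. By \eqref{cond},
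\[
w_jL_j\bar Q_j\le\sigma w_j\theta_j\bar Q_j^2+\frac{w_jL_j^2}{4\sigma\theta_j}
\le\sigma w_j\theta_j\bar Q_j^2+\sigma\sum_{i\ne j}k_{i,j}\mu_{i,j}\bar Z_{i,j}.
\]
Also $\beta_j\bar Q_j\le(1-\sigma)\theta_j\bar Q_j^2/2+\beta_j^2/(2(1-\sigma)\theta_j)$ and $f(Q_j)\le Q_j^2$. Thus \eqref{drift} is at most
\[
-\gamma V+\sum_jw_j\Big(\frac{\beta_j^2}{2(1-\sigma)\theta_j}+\frac{\lm_j}n\Big).
\]
Apply the compensation formula to $e^{\gamma t}V(t)$, stopped at the $r$th arrival. Then let $r\to\infty$ and use Fatou's lemma.
\end{proof}

\section{The Fluid Model of the Long Chain}\label{secFluid}

\subsection{Representation via a Differential Inclusion}

Let $q_j\in\mathbb R$ and $y_j\in[0,1]$ be the fluid counterparts of $\bar Q_j-\bar I_j$ and $\bar Z_{j-1,j}$. We call $(j-1,j)$ \emph{link $j$} and put
\[
d_j\equiv q_{j-1}-q_j-k,\qquad s_j\equiv1-\ep y_j\in[\mu,1],\qquad a_j\equiv\pi_js_j .
\]
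Here $s_j$ is the completion rate in pool $j$, and $\pi_j$ is the fraction of its newly free agents who take shared customers. A \emph{solution} is an absolutely continuous path $x=(q,y)$ such that, for some measurable $\pi_j\in[0,1]$ and almost all $t$,
\begin{equation}\label{fluid}
\begin{gathered}
\dot q_j=\lm_j(t)-1-\theta q_j+\ep y_j+a_j-a_{j+1},\qquad \dot y_j=a_j-\mu y_j,\\
\pi_j=1\ \text{ if }d_j>0,\qquad \pi_j=0\ \text{ if }d_j<0 .
\end{gathered}
\end{equation}
In the fluid model $\lm_j\equiv1$, except that $\lm_0=4$ on $[0,S)$. An \emph{$\omega$-solution} satisfies the two differential equations up to additive errors of size at most $\omega$. A link is \emph{open} if $\pi_j=1$ and \emph{closed} if $\pi_j=0$.

Statements about derivatives and about $\pi$ are understood to hold almost everywhere. We often use the fact that an absolutely continuous function has derivative zero almost everywhere on each of its level sets.

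\begin{theorem}[a robust rotating wave]\label{thWave}
The constants $\alpha_0,c,C$ and $S_0$ can be chosen so that the following holds under \eqref{regime}, for $S\in[S_0,S_0+1]$ and $\omega=k^3$. Every $\omega$-solution with $x(0)=0$ satisfies (a) and (b) of Theorem \ref{thCollapse} on $[S,\infty)$, with ``collapsed'' meaning $y_j\ge0.995$.
\end{theorem}

\subsection{The Need for a Long Ring}

With $\lm_j\equiv1$, the only stationary point of \eqref{fluid} is $0$. At such a point a longest queue has $a_j=y_j=0$, so $\max q_j\le0$. A shortest queue has $a_{j+1}=0$, so $\min q_j\ge0$. Near $0$ all links are closed, so $0$ is locally exponentially stable. The next result shows that, for fixed $\alpha$, the ring length in \eqref{regime} has the right order in $\ep$ up to the logarithm.

\begin{proposition}[short rings recover]
If $\lm_j\equiv1$ and $N<(1+\mu)/(1-\mu)$, then for every $k>0$ every solution converges to $0$ exponentially fast.
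\end{proposition}

\begin{proof}
Let $r_j\equiv\sum_l\operatorname{sgn}(q_j-q_l)$ and $\Phi\equiv\sum_{i<j}|q_i-q_j|=\sum_jr_jq_j$. Then $\dot\Phi=\sum_jr_j\dot q_j$. We have $|r_j|\le N-1$, and $a_j>0$ implies $r_{j-1}-r_j\ge2$. Hence
\[
\frac d{dt}\Big(\Phi+2\sum_jy_j\Big)\le-\theta\Phi-\big(2\mu-\ep(N-1)\big)\sum_jy_j .
\]
The coefficient $2\mu-\ep(N-1)$ is positive, so $\Phi$ and $y$ decay exponentially. So does $\sum_jq_j$, whose derivative is $-\theta\sum_jq_j+\ep\sum_jy_j$.
\end{proof}

\section{The Analysis of a Moving Front}\label{secFront}

The wave has a \emph{head}, where links open, and a \emph{tail}, where they close. After scaling, both satisfy the equations studied in this section. We need explicit constants because we must later compare the speeds of the two fronts.

\subsection{The Scaled Equations}

Fix $0<p\le K$ and put
\[
P_*\equiv1.38p^{2/3},\quad B\equiv\tfrac23P_*,\quad \xi_*\equiv\frac{3P_*}{8p},\quad \xi^\circ\equiv1.25K^{-1/3},\quad L\equiv1+\xi^\circ+\xi_*+\frac{1.07K^{1/3}}B .
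\]
Let $0<h\le\eta$ and $M\equiv\lceil L/h\rceil$. Let $0=t_1<t_2<\cdots$ be times, finitely many of which lie in $[0,T]$. We call $[t_j,t_{j+1})$ \emph{stage $j$}, and put $R=R(t)\equiv j$ there. The last stage may be infinite. The \emph{window} is $W\equiv\{j\ge1:R-M\le j\le R\}$, and its left end is $i_0$. The distance behind the front is $\xi_j\equiv h(R-j)$.

For $j\ge1$, let $U_j$ and $D_j$ be absolutely continuous, and let $c_j>0$ and $\pi_j\in[0,1]$ be measurable. Suppose that $\pi_j=1$ if $D_j>0$ and $\pi_j=0$ if $D_j<0$. Put
\[
G_j\equiv c_j(\pi_j-\pi_{j+1})/h .
\]
Let either $\chi_j=\pi_{j+1}$ for all $j$, or $\chi_j=1-\pi_{j+1}$ for all $j$. We make three assumptions for times before $T$.

\begin{enumerate}
\item[(H1)] \emph{Dynamics.} With $|e_j|\le\eta(1+|U_j|)$ and $|e_j'|\le\eta(1+|D_j|)$,
\begin{align*}
\dot U_j&=G_j+e_j, && j\in W,\\
\dot D_j&=(G_{j-1}-G_j)/h+(1-\chi_{j-1})U_{j-1}+\chi_jU_j+e_j', && i_0<j\le R+1 .
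\end{align*}
Moreover $|c_j-1|\le\eta$ when $0\le t-t_j\le1/\eta$.
\item[(H2)] \emph{Ahead of the front.} We have $p_j\equiv-D_{j+1}(t_j)\in[p-\eta,K+\eta]$ and $|U_j(t_j)|\le\eta$. During stage $j$, $D_{j+1}<0$, $D_{j+2}<0$ and $|U_{j+1}|\le\eta$. The stage ends when $D_{j+1}$ reaches $0$.
\item[(H3)] \emph{Behind the front.} When $t-t_{i_0}\le1/\eta$, either $\pi_{i_0}=1$, or $i_0=1$ and $G_1\ge1/\eta$.
\end{enumerate}

\begin{lemma}[speed and wake of a front]\label{lemFront}
There are $\eta_0>0$ and $C_0$, depending only on $(p,K)$, such that the following hold if $\eta\le\eta_0$.
\begin{enumerate}
\item[(a)] If $t_j<T$, then $\min(t_{j+1},T)-t_j\le hp_j/(0.95p^{1/3})$. If $t_{j+1}\le T$ and $h(j-1)\ge\xi^\circ$, then $t_{j+1}-t_j\ge hp_j/(1.07K^{1/3})$.
\item[(b)] Before time $T$, $\pi_j=1$ whenever $j\in W$ and $R\ge j+M-2$.
\item[(c)] If $t_{j+M}\le T$, then $0.918p^{2/3}\le U_j(t_{j+M})\le C_0$. If also $j\ge2$, then $0<D_j(t_{j+M})\le C_0$.
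\item[(d)] If $t_{j+M}\le T$, $p=K=1$ and $h(j-1)\ge\xi^\circ$, then $U_j(t_{j+M})\le1.05$.
\end{enumerate}
\end{lemma}

\subsection{Proof of the Lemma}

In this proof, $o(1)$ is bounded by a function of $(\eta,p,K)$ that tends to $0$ with $\eta$. Define
\[
v\equiv G_R\ge0,\qquad P_j(t)\equiv\int_{t_j}^tv(s)\,ds,\qquad Y_j\equiv h\sum_{l=j}^RU_l ,
\]
and
\[
F(x)\equiv\int_0^x(1-z^2/P_*^2)^+dz,\qquad \FF(x)\equiv\int_0^xF(z)\,dz .
\]
For $x\ge P_*$ we have $F(x)=B$ and $\FF(x)=B(x-3P_*/8)$. By convexity, $\FF(x)\ge B(x-3P_*/8)^+$ for all $x\ge0$.

Let $\kappa\equiv p^{1/3}/(200L)$. We work up to the first time that one of the inequalities
\begin{equation}\label{boot}
t-t_j<1/\eta,\qquad \max\{-\sqrt\eta,\ F(P_j)-\kappa\}<U_j<KL+1,\qquad j\in W,
\end{equation}
fails. They hold for $j$ when it enters $W$. Steps 2 and 4 improve each of them, so there is no such time.

By \eqref{boot}, $Y_R=o(1)$, and $Y_i\ge Y_j-o(1)$ for $i\le j$ in $W$. Summing (H1) gives
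\begin{equation}\label{sum}
h\sum_{l=i+1}^j\dot D_l=(G_i+Y_i)-(G_j+Y_j)+o(1)
\end{equation}
for $i\le j$ in $W$, provided that $|D_l|\le1$ for $i<l\le j$. Call $i\in W$ a \emph{source} if $i=i_0$ or $D_i>0$. Every source has $\pi_i=1$ or $G_i\ge1/\eta$, and in either case $G_i\ge0$.

\paragraph{Step 1: $D_j\ge0$ for $i_0<j\le R$.}
Let $\Phi\equiv\sum_{i_0<j\le R}D_j^-$. It starts at $0$, is absolutely continuous within each stage and has no upward jumps. Suppose that $0<\Phi\le1$. Consider a source $i$ that is followed by links with $D<0$ before the next source or the end of $W$. Let $j'$ and $j$ be the first and the last of these links.

Since $\pi_{j'}=0$ and $j'-i\le M$, some $l\in[i,j')$ has $G_l\ge1/(2L)$. Since $\pi_j=0$, we have $G_j\le0$. By \eqref{sum}, $\sum_{l<r\le j}\dot D_r>0$. The links in this sum have $D_r\le0$, and those with $D_r=0$ contribute nothing. Adding over all such sources gives $\dot\Phi<0$. Hence $\Phi\equiv0$.

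\paragraph{Step 2: the shape of $G$.}
The sources cut $W$ into blocks, each starting at a source. By Step 1, $D=0$ at every link of a block except the first. By \eqref{sum}, $G_j+Y_j$ is constant on each block up to $o(1)$, so $G_j$ is nondecreasing there up to $o(1)$. Every block starts with $G\ge0$, and every block but the last ends with $G\le0$. If $A$ denotes the last source, then
\begin{equation}\label{shape}
G_j=o(1)\quad(i_0\le j<A),\qquad G_j=v-Y_j+o(1)\ge-o(1)\quad(A\le j\le R).
\end{equation}
Either $G_A\ge1/\eta$, in which case $v\ge1/\eta-o(1)$, or
\begin{equation}\label{unit}
h\sum_{j=A}^RG_j/c_j=\pi_A=1 .
\end{equation}
In both cases
\begin{equation}\label{vcrude}
v\ge\frac{1-\eta}{\xi_A+h}-o(1)\ge\frac1{2L}.
\end{equation}
By (H2), $G_{R+1}=0$, so $h\dot D_{R+1}=v+o(1)=v(1+o(1))$. Therefore
\begin{equation}\label{stage}
\int_{t_j}^{t_{j+1}}v(s)\,ds=hp_j(1+o(1)),
\end{equation}
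and the right side is an upper bound for the integral over an unfinished stage. Thus an index spends at most $3KL^2$ time units in $W$, and $p\xi_j-o(1)\le P_j\le K\xi_j+o(1)$.

By \eqref{shape}, $\dot U_j\le v+o(1)$, so $U_j\le P_j+o(1)\le KL+o(1)$. This improves the first and last bounds in \eqref{boot}. Since $P_l-P_{l+1}\ge h(p-o(1))$, comparing sums with integrals gives
\begin{equation}\label{Yup}
Y_j\le\min\Big\{\frac{K\xi_j^2}2,\ \frac{P_j^2}{2p}\Big\}+o(1).
\end{equation}

\paragraph{Step 3: $v\ge0.955p^{1/3}$.}
We may assume \eqref{unit}. By \eqref{boot},
\[
Y_j\ge\FF(p\xi_j)/p-\kappa L-o(1)\ge B(\xi_j-\xi_*)^+-\kappa L-o(1).
\]
If $v<0.955p^{1/3}$, then $v+\kappa L<v'\equiv0.96p^{1/3}$. In that case \eqref{shape} and \eqref{unit} give
\[
1-o(1)\le\int_0^\infty\big(v'-B(\xi-\xi_*)^+\big)^+d\xi=v'\xi_*+\frac{v'^2}{2B}=0.4968+\frac{0.9216}{1.84}<0.998,
\]
which is impossible.

\paragraph{Step 4: young links have $D_j=0$.}
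Call a link $j\in(i_0,R]$ \emph{young} if $P_j\le P_*$ or $\xi_j\le\xi^\circ$. The young links are consecutive and end at $R$. A link becomes young only at time $t_j$, when $D_j=0$. So the sum $\Psi$ of $D_j$ over the young links starts at $0$ and has no upward jumps.

Suppose that $0<\Psi\le1$, and let $i$ be the first young link with $D_i>0$. Then $G_{i-1}\le0$, and \eqref{sum} gives
\[
h\dot\Psi\le Y_i-v+o(1).
\]
If $P_i\le P_*$, then $Y_i\le0.9522p^{1/3}+o(1)$ by \eqref{Yup}, and $\dot\Psi<0$ by Step 3. If $\xi_i\le\xi^\circ$, then $Y_i\le0.782K^{1/3}$. In this case $A\ge i$, so $v\ge0.8K^{1/3}-o(1)$ by \eqref{vcrude}, and again $\dot\Psi<0$. Hence $\Psi\equiv0$.

It follows that $j\ge A$ whenever $P_j\le P_*$ or $\xi_j\le\xi^\circ$. While $P_j\le P_*$, \eqref{shape}, \eqref{Yup} and Step 3 give
\[
\dot U_j\ge v-P_j^2/(2p)-o(1)\ge v(1-P_j^2/P_*^2)-o(1).
\]
Afterwards $\dot U_j\ge-o(1)$. Consequently
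\begin{equation}\label{Ulow}
U_j\ge F(P_j)-o(1),\qquad Y_j\ge\FF(p\xi_j)/p-o(1).
\end{equation}
Moreover $U_j$ increases while $P_j\le P_*/2$ and is positive afterwards, so $U_j\ge-\eta$. This improves the remaining bounds in \eqref{boot}, which therefore holds up to time $T$.

\paragraph{Step 5: an upper bound on $v$.}
Suppose that $h(R-1)\ge\xi^\circ$. All indices with $0\le\xi_j\le\xi^\circ$ lie in the last block, and the sum of $hG_j/c_j$ over them is at most $1$. By \eqref{shape} and \eqref{Yup}, $\xi^\circ v-K(\xi^\circ)^3/6\le1+o(1)$. That is,
\begin{equation}\label{vup}
v\le\Big(\frac45+\frac{25}{96}\Big)K^{1/3}+o(1)\le1.065K^{1/3}.
\end{equation}
Part (a) follows from \eqref{stage}, Step 3 and \eqref{vup}.

In the setting of (d) we have $P_j=\xi_j+o(1)$. By \eqref{shape}, \eqref{Ulow} and \eqref{vup}, $\dot U_j\le v\,(1-\FF(P_j)/1.065)^++o(1)$. Therefore $U_j(t_{j+M})$ is at most $o(1)$ plus
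\[
\int_0^\infty\Big(1-\frac{\FF(x)}{1.065}\Big)^+dx=\frac{3P_*}8+\frac{1.065}{2B}-\frac{19P_*^3}{960\cdot1.065}<1.048 .
\]
Here we used $\FF(P_*)<1.065$ and $\int_0^{P_*}\big(\FF(x)-B(x-3P_*/8)^+\big)dx=19P_*^3/960$. This proves (d).

\paragraph{Step 6: the wake.}
We have $\xi_A\le L-1$. This is clear if $h(R-1)<\xi^\circ$. Otherwise it follows from $0\le G_A=v-Y_A+o(1)$, \eqref{Ulow} and \eqref{vup}.

Suppose that $A>i_0$. We claim that $\pi_j=1$ for $i_0\le j\le A$. This holds at $A$, and it holds at $i_0$ by (H3), because $G_{i_0}=o(1)$. Link $A$ is not young, so $U_j\ge B/2$ for $i_0\le j\le A$. If the claim fails, let $j\in(i_0,A)$ minimize $\pi_j$, and put $z\equiv\pi_{j+1}-\pi_j\ge0$. Then $D_j=0$, $G_{j-1}\ge0$ and $|\chi_j-\chi_{j-1}|=z$. So (H1) gives
\[
0=\dot D_j\ge c_jz/h^2+(1-z)B/2-\eta>0,
\]
a contradiction. Since $h(M-2)>L-1$, the claim proves (b).

Let $j\ge2$. During stage $j+M-1$, links $j-1$, $j$ and $j+1$ are open, so $\dot D_j\ge B/2-\eta(1+D_j)$. Hence $D_j(t_{j+M})>0$. Whenever $D_j>0$ we have $G_{j-1}\le0\le G_j$, so $\dot D_j\le2(KL+1)+\eta(1+D_j)$. This bounds $D_j(t_{j+M})$ from above. The bounds on $U_j$ in (c) follow from \eqref{boot} and \eqref{Ulow}, since $pL>P_*$ and $B=0.92p^{2/3}$. \qed

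\section{Congestion Collapse Due to a Rotating Wave}\label{secWave}

We now prove Theorem \ref{thWave}. The head moves into idle links at a nearly fixed speed. The tail speeds up when it falls behind and slows down when it comes too close. The wave therefore has bounded length, and the ring ahead of it has time to recover.

In this section, the constants in $O(\cdot)$ depend only on $\theta$. The terms $o(1)$ tend to $0$ with $\alpha$, uniformly in $\mu$, $N$, $j$ and $t$. Indices run through the positive integers, and state variables are read modulo $N$.

\subsection{The Two Fronts}

Put $u_j\equiv y_j-y_{j+1}$ and $g_j\equiv s_j(\pi_j-\pi_{j+1})$. Then $a_j-a_{j+1}=g_j-\ep\pi_{j+1}u_j$, so every $\omega$-solution satisfies
\begin{equation}\label{diff}
\begin{aligned}
\dot u_j&=g_j-(\mu+\ep\pi_{j+1})u_j+O(\omega),\\
\dot d_j&=\lm_{j-1}-\lm_j+g_{j-1}-g_j+\ep\big[(1-\pi_j)u_{j-1}+\pi_{j+1}u_j\big]-\theta(d_j+k)+O(\omega).
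\end{aligned}
\end{equation}
Also $-\omega/\theta\le q_j\le5/\theta$. The lower bound holds because a shortest queue has $a_{j+1}=0$, and the upper bound because $\ep y_j+a_j\le1$.

Let $t_1$ be the first zero of $d_1$, and let $t_{j+1}$ be the first zero of $d_{j+1}$ at or after $t_j$. Let $\hat t_1$ be the first zero of $d_1$ after $S$, and let $\hat t_{j+1}$ be the first zero of $d_{j+1}$ at or after $\hat t_j$. These are the passage times of the head and the tail. The \emph{age} of link $j$ is $t-t_j$, and its \emph{lag} is $\ell_j\equiv\hat t_j-t_j$.

Put $\delta\equiv\ep\alpha^2$, $\hat\alpha\equiv\alpha\mu^{-1/3}$ and $\hat\delta\equiv\ep\hat\alpha^2$. Since $\mu\ge1/2$, we have $\delta\le\hat\delta\le1.588\delta$. We apply Lemma \ref{lemFront} with $\eta=\alpha^{1/3}$ and the following substitutions.
\[
\begin{array}{c|cccccc}
&\text{time}&h&U_j&D_j&\pi_j&c_j\\ \hline
\text{head}&(t-t_1)/\alpha&\ep\alpha&u_j/\delta&d_j/k&\pi_j&s_j\\
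\text{tail}&(t-\hat t_1)/\hat\alpha&\ep\hat\alpha&-u_j/(\mu\hat\delta)&-d_j/k&1-\pi_j&s_j/\mu
\end{array}
\]
Because $k=\ep^2\alpha^3=\mu\ep^2\hat\alpha^3$, both substitutions turn \eqref{diff} into the equations of (H1) wherever $\lm_{j-1}=\lm_j$. The errors are $O(\alpha)(1+|U_j|)$ and $O(\alpha)(1+|D_j|)$.

For the head we take $p=K=1$, and write $M$ and $C_0$ for the resulting window length and constant. For the tail we take $p=0.064=0.4^3$ and $K=(C_0+1)\Gamma$, and write $\hat M$ for the window length. The constant $\Gamma$ is chosen next.

Let
\[
\varphi(r)\equiv\int_0^re^{-s}e^{-\theta(r-s)}ds .
\]
This function increases and then decreases, and $\varphi'/\varphi\to-\min(\theta,1)$. For $r\ge1$, each of $e^{-r}$, $e^{-\theta r}$ and $|\varphi'(r)|$ is $O(\varphi(r))$. Define $\ell_-<\ell_+$ on the decreasing branch, and then $S_0$, by
\[
\varphi(\ell_+)=1.16\,\alpha,\qquad\varphi(\ell_-)=\Gamma\alpha,\qquad S_0\equiv\ell_+-12/\theta-2 .
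\]
Choose $\Gamma=\Gamma(\theta)$ so large that, for small $\alpha$,
\begin{equation}\label{Gamma}
\ell_-\le S_0-2\qquad\text{and}\qquad\frac{0.9\Gamma-1}{1.07\,((C_0+1)\Gamma)^{1/3}}\ge2 .
\end{equation}
Both $\ell_-$ and $\ell_+$ are of order $\log(1/\alpha)$. For any $C'=C'(\theta)$, we can therefore choose $C$ in \eqref{regime} so that
\begin{equation}\label{rest}
0.9N\delta\ge\ell_++3+C'\log(1/k).
\end{equation}

\subsection{Starting the Wave}\label{secStart}

For $1\le j\le N$ we have $d_j<0$ before $t_j$. This is clear for $j=1$. If it holds for $j-1$, then $q_{j-1}$ and $y_{j-1}$ are $O(\omega)$ up to time $t_{j-1}$. So $d_j<0$ up to that time, and hence before $t_j$. In particular, $a_0=0$ and $y_0=O(\omega)$ before $t_N$.

From \eqref{fluid},
\begin{equation}\label{d1}
\dot d_1=\lm_0-1-\theta(d_1+k)+\ep y_0-\ep y_1+a_0-2a_1+a_2+O(\omega).
\end{equation}
On $[0,S)$ this is at least $1-\theta(d_1+k)-O(\omega)$. Thus $t_1=O(k)$, and $d_1>0$ on $(t_1,\hat t_1)$. On $[S,t_N)$, if $d_1>0$, then $\dot d_1\le-\theta k-s_1+O(\omega)\le-1/2$. Since $d_1\le6/\theta$, we have $\hat t_1\le S+12/\theta$ unless $t_N$ comes first, and $d_1\le0$ on $[\hat t_1,t_N]$.

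If $\pi_1>0$ at a time in $[\hat t_1,t_N]$, then $d_1=\dot d_1=0$, and \eqref{d1} gives $a_2-a_1\ge\ep y_1$. Hence, on that interval,
\begin{equation}\label{edge1}
\pi_1=0\qquad\text{or}\qquad-g_1=a_2-a_1-\ep\pi_2u_1\ge\ep\min(y_1,y_2).
\end{equation}

\subsection{Sustaining the Wave}

We show that four conditions hold at all times $t$, where $t_0\equiv t_{-1}\equiv0$.
\begin{enumerate}
\item[(I1)] If $j\ge2$ and $t_{j+M}\le t<\hat t_j$, then $d_j(t)>0$.
\item[(I2)] If $j\ge1$ and $\hat t_{j+\hat M}\le t<t_{j+N}$, then $d_j(t)<0$.
\item[(I3)] If $j\ge1$ and $\hat t_j\le t$, then $\ell_-<\ell_j<\ell_+$.
\item[(I4)] If $j\ge1$ and $t_{j-2}\le t\le t_j$, then $|q_j(t)|+y_j(t)<k^2$.
\end{enumerate}
Let $T$ be the supremum of the times up to which these conditions hold and only finitely many passage times occur. Suppose that $T<\infty$. We show that only finitely many passage times occur up to $T$, and that (I1)--(I4) hold at $T$. The inequalities are strict, so they then hold slightly beyond $T$, which is a contradiction. All statements below concern times up to $T$.

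\paragraph{The head.}
Condition (I4) gives (H2). It also gives the bound on $c_j$, because $y_j=O(\alpha^{2/3})$ at ages up to $\alpha/\eta$. Assumption (H3) follows from \S\ref{secStart} for link $1$, and from (I1) and (I3) for the other links. Lemma \ref{lemFront}(a) gives
\begin{equation}\label{head}
t_{j+1}-t_j\le1.06\delta\ \ \text{for all }j,\qquad t_{j+1}-t_j\ge0.93\delta\ \ \text{for }j\ge j_0\equiv1+\frac2{\ep\alpha}.
\end{equation}
The first bound also covers an unfinished stage. The surge enters the equations for $d_1$ and $d_N$ only, so we first apply the lemma up to $t_{N-1}$. By \eqref{head} and \eqref{rest}, the head cannot reach link $N-1$ before time $\ell_++2$, which exceeds $S+12/\theta+1$. The lemma therefore applies up to $T$. By \eqref{head}, the times $t_j$ do not accumulate, and every lap takes longer than $\ell_++2$.

\paragraph{Between the fronts.}
By (I1) and Lemma \ref{lemFront}(b), links $j$ and $j+1$ are open on $[t_{j+M},\hat t_j]$. There $\dot u_j=-u_j+O(\omega)$ and $\dot y_j=1-y_j+O(\omega)$. Since $t_{j+M}-t_j=O(\alpha)$, at age $r$ we have
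\begin{equation}\label{decay}
|u_j|/\delta+(1-y_j)=O(e^{-r})+O(k^2).
\end{equation}
For $j\ge2$, link $j-1$ is also open on $[t_{j+M},\hat t_{j-1}]$. There
\begin{equation}\label{dwake}
\dot d_j=\ep u_j-\theta(d_j+k)+O(\omega).
\end{equation}
Put $U_j^*\equiv u_j(t_{j+M})/\delta$, and note that $\ep\delta=k/\alpha$. Solving the equations for $u_j$ and $d_j$ gives, on this interval and at ages $r\ge2$,
\begin{equation}\label{wake}
1+\frac{d_j}k=(1+o(1))\,U_j^*\,\frac{\varphi(r)}\alpha+o(1).
\end{equation}
By Lemma \ref{lemFront}, $0.918\le U_j^*\le C_0$ for all $j$, and $U_j^*\le1.05$ for $j\ge j_0$.

\paragraph{The tail.}
For the tail, $p_j=d_{j+1}(\hat t_j)/k$. At time $\hat t_j$, link $j+1$ has age $\ell_j-O(\delta)$. Since $0.918\cdot1.16>1.064$, (I3) and \eqref{wake} give $p_j\in[0.064,K]$. The rest of (H2) follows from (I1) and \eqref{decay}, because $e^{-\ell_-}=O(\alpha)$.

By \eqref{decay}, $1-y_j=O(\alpha^{2/3})$ for $0\le t-\hat t_j\le\hat\alpha/\eta$. This gives the bound on $c_j=1+\ep(1-y_j)/\mu$. Assumption (H3) follows from (I2) and (I3) if $i_0\ge2$, since a lap of the head takes longer than $\ell_++2$. If $i_0=1$, it follows from \eqref{edge1}. Indeed, at the relevant times $y_1,y_2\ge1/2$, so the second alternative there gives $G_1=-g_1/(\mu\ep\hat\alpha)\ge1/\eta$.

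Thus Lemma \ref{lemFront} applies to the tail, and
\begin{equation}\label{tail}
\hat t_{j+1}-\hat t_j\le\frac{\hat\delta p_j}{0.38}\ \ \text{for all }j,\qquad
\hat t_{j+1}-\hat t_j\ge\frac{\hat\delta p_j}{1.07K^{1/3}}\ \ \text{for }j\ge j_0 .
\end{equation}
Again the first bound covers an unfinished stage, and the passage times do not accumulate.

\paragraph{Verification of (I3).}
By \S\ref{secStart} and \eqref{Gamma}, $\ell_1\in[\ell_-+1,\ell_+-1]$. The increments
\[
\ell_{j+1}-\ell_j=(\hat t_{j+1}-\hat t_j)-(t_{j+1}-t_j)
\]
are $O(\delta)$. Those with $j<j_0$ therefore add up to $O(\alpha)$. Now let $j\ge j_0$.

If $\ell_j\ge\ell_+-\sqrt\alpha$, then \eqref{wake} gives $p_j\le1.05\cdot1.16-1+o(1)\le0.22$. By \eqref{tail} and \eqref{head},
\[
\hat t_{j+1}-\hat t_j\le\frac{1.588\cdot0.22}{0.38}\,\delta<0.92\delta<t_{j+1}-t_j ,
\]
so the lag decreases. If $\ell_j\le\ell_-+\sqrt\alpha$, then $p_j\ge0.9\Gamma-1$. By \eqref{Gamma} and \eqref{tail}, $\hat t_{j+1}-\hat t_j\ge2\delta$, so the lag increases. Hence (I3) holds at $T$. Together with the first bound in \eqref{tail}, it shows that the tail reaches every link by age $\ell_++o(1)$.

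\paragraph{Verification of (I1).}
By the definition of $\hat t_j$, it suffices to consider $t\in[t_{j+M},\hat t_{j-1}]$. Lemma \ref{lemFront}(c) gives $d_j(t_{j+M})>0$. At ages up to $2$ we have $\ep u_j\ge k/(10\alpha)$, so \eqref{dwake} prevents $d_j$ from falling to $0$. At ages from $2$ to $\ell_++o(1)$ we have $\varphi(r)/\alpha\ge1.16-o(1)$, so $d_j\ge0.064k$ by \eqref{wake}.

\paragraph{Verification of (I2).}
It suffices to consider $t\in[\hat t_{j+\hat M},t_{j+N-1}]$. Let $j\ge2$. By Lemma \ref{lemFront}(c), $d_j(\hat t_{j+\hat M})<0$ and $u_{j-1}(\hat t_{j-1+\hat M})<0$. By (I2) and Lemma \ref{lemFront}(b), links $j-1$, $j$ and $j+1$ are closed from time $\hat t_{j-1+\hat M}$ until $t_{j+N-1}$. So $\dot u_{j-1}=-\mu u_{j-1}+O(\omega)$, and $u_{j-1}\le O(\omega)$. By \eqref{diff},
\[
\dot d_j\le-\theta(d_j+k)+O(\omega),
\]
which keeps $d_j$ negative. For $j=1$, the same inequality follows from \eqref{d1} on $[\hat t_{\hat M},t_N]$, where link $2$ is closed. Since $d_1(\hat t_{\hat M})\le0$, we get $d_1<0$ from time $\hat t_{1+\hat M}$ on.

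\paragraph{Verification of (I4).}
For $j<N$ this was shown in \S\ref{secStart}. For $j\ge N$, put $i\equiv j-N+1+\hat M$. By (I2) and \S\ref{secStart}, links $j$ and $j+1$ are closed on $[\hat t_i,t_j)$. On that interval $|q_j|+y_j$ decays to $O(\omega)$ at an exponential rate that is bounded below in terms of $\theta$. By \eqref{head}, (I3) and \eqref{rest},
\[
t_{j-2}-\hat t_i\ge0.9N\delta-1-\ell_+\ge C'\log(1/k).
\]
A large enough $C'$ gives (I4). Hence $T=\infty$.

\subsection{The Extent of the Collapse}

By (I3) and \eqref{decay}, $y_j\ge0.995$ at all ages in $[\ell_-/2,\ell_-]$. Let $t\ge S$, so that $t-\ell_->t_1$. By \eqref{head}, at least $\ell_-/(2.12\delta)-1$ indices have ages in that interval. They belong to distinct pools, because a lap takes longer than $\ell_+$. Since $\ell_-$ is of order $\log(1/\alpha)$, this proves (a). Every lap takes at most $1.06N\delta$, which proves (b). The proof of Theorem \ref{thWave} is complete. \qed

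\section{From the Fluid Model to the Stochastic System}\label{secStoch}

A fluid limit controls the system only over bounded time intervals. To reach exponentially long times, we construct a single $\omega$-solution that stays close to the stochastic path. In this section $N,\theta,\mu,k$ and $S$ are fixed, constants may depend on them, and $|\cdot|$ is the Euclidean norm.

\begin{lemma}[synchronization]\label{lemSync}
There are $\tau\in(0,1]$ and $C_1,\zeta_1>0$ such that the following holds for every $\Lambda\ge0$. Let $x$ be a solution with $\max_j|q_j|\le7/\theta$ on an interval of length $\tau$, with time measured from its start. Let $\tilde x$ solve \eqref{fluid} with the term $-\Lambda(\tilde x-x)$ added to the differential equations. If $|\tilde x(0)-x(0)|\le\zeta_1$, then
\[
|\tilde x(t)-x(t)|\le C_1e^{-\Lambda t}|\tilde x(0)-x(0)|,\qquad0\le t\le\tau .
\]
\end{lemma}

\begin{proof}
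Since $\sum_jd_j=-Nk$, some link $i$ has $d_i(0)\le-k$. The derivative of $x$ is bounded, so we can fix $\tau$ such that $d_i\le-k/2$ on $[0,\tau]$. As long as $|\tilde x-x|<k/4$, link $i$ is closed for both paths.

Let a star denote $e^{\Lambda t}$ times the difference between the two paths. Then
\[
\dot q_j^*=-\theta q_j^*+\ep y_j^*+a_j^*-a_{j+1}^*,\qquad \dot y_j^*=a_j^*-\mu y_j^*,\qquad a_i^*=0 .
\]
Because $(\tilde\pi_j-\pi_j)(\tilde d_j-d_j)\ge0$,
\[
\sum_jq_j^*(a_j^*-a_{j+1}^*)=-\sum_ja_j^*d_j^*\le\ep\sum_j|y_j^*|\,|d_j^*| .
\]
The derivative of $r_j\equiv q_j^*-y_j^*+y_{j+1}^*$ is linear in $(q^*,y^*)$, since the terms in $a^*$ cancel. The quadratic form $H\equiv|q^*|^2+|r|^2+(y_i^*)^2$ is positive definite in $(q^*,y^*)$. So $\dot H$ is at most a constant times $H$, and the constant does not depend on $\Lambda$. Gronwall's inequality gives the bound. Taking $C_1\zeta_1<k/4$ extends it to all of $[0,\tau]$.
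\end{proof}

\begin{proof}[Proof of Theorem \ref{thCollapse}]
Let $x^n$ have coordinates $\bar Q_j-\bar I_j$ and $\bar Z_{j-1,j}$. Let $\zeta>0$ be small and $n\ge1/\zeta$.

\emph{The noise is small.} Consider the counting processes of arrivals, abandonments and each type of service completion. Compensate them, divide by $n$, and stop them when some $\bar Q_j$ exceeds $6/\theta$. Let $\Omega_n$ be the event that each of these martingales oscillates by at most $\zeta$ on every interval $[i,i+1]$ with integer $0\le i\le e^{bn}+1$. The intensities are $O(n)$. The exponential inequality for counting-process martingales and a union bound give $\mathbb P(\Omega_n)\ge1-e^{-bn}$, for some $b=b(\zeta)>0$ and all large $n$.

We work on $\Omega_n$. Over an interval of length at most $1$, the increment of $\bar Q_j$ is at most $\int(4-\theta\bar Q_j)\,dt+O(\zeta)$. So $\bar Q_j\le4/\theta+O(\zeta)$, and the stopping does not occur. While $I_j>0$, every class-$j$ arrival takes an idle agent of pool $j$, and completions there occur at rate at most $n-I_j$. The increment of $\bar I_j$ is then at most $\int(\zeta-\bar I_j)\,dt+O(\zeta)$. Hence $\bar I_j=O(\zeta)$.

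\emph{The path is locally close to solutions.} On an interval of length $\tau$, the path $x^n$ satisfies the integrated form of \eqref{fluid} up to $O(\zeta)$, with $\int a_j\,dt$ replaced by the scaled number of shared admissions to pool $j$. The scaled numbers of shared and own admissions to pool $j$ are nondecreasing. On every subinterval, the increment of their sum is $\int s_j\,dt+O(\zeta)$. Shared admissions occur only when $d_j\ge-O(\zeta)$, and own admissions only when $d_j\le O(\zeta)$.

Consequently, any sequence of such path segments with $\zeta\to0$ has a uniformly convergent subsequence. In the limit both admission processes are Lipschitz, and their derivatives add up to $s_j$. The shared derivative vanishes where $d_j<0$, and the own derivative vanishes where $d_j>0$. The limit is therefore a solution. Only finitely many of the intervals $J_i\equiv[i\tau,(i+1)\tau]$ meet $[0,S]$, and \eqref{fluid} is autonomous on the others. It follows that for each $\zeta'>0$ there is $\zeta>0$ with the following property. On every $J_i$ that meets $[0,e^{bn}]$, the path $x^n$ is within $\zeta'$ of some solution $x^{(i)}$. We may also assume that $|x^n(0)|\le\zeta'$.

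\emph{The pieces can be joined.} Choose $\Lambda$ with $C_1e^{-\Lambda\tau}\le1/2$. Starting from $\tilde x(0)=0$, let $\tilde x$ solve \eqref{fluid} on $J_i$ with the added term $-\Lambda(\tilde x-x^{(i)})$. Such a path exists, because an upper semicontinuous differential inclusion with nonempty compact convex values and linear growth has a solution from every initial point \cite[\S7]{F88}. We apply this separately before and after $S$. The signs of the drift keep $\tilde y_j$ in $[0,1]$.

At the junction of two intervals, $x^{(i)}$ and $x^{(i+1)}$ differ by at most $2\zeta'$. For small $\zeta'$, Lemma \ref{lemSync} and induction give $|\tilde x-x^{(i)}|\le4\zeta'$ at the start of each $J_i$, and $|\tilde x-x^{(i)}|\le4C_1\zeta'$ throughout it. Choose $\zeta'$ so small that also $4C_1\Lambda\zeta'\le k^3$ and $(4C_1+1)\zeta'\le0.005$. After the last interval, continue $\tilde x$ as a solution of \eqref{fluid}. Then $\tilde x$ is a $k^3$-solution that stays within $0.005$ of $x^n$ up to time $e^{bn}$. Theorem \ref{thWave} completes the proof.
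\end{proof}

\section{Conclusions}\label{secConclude}

For a fixed abandonment rate and $1/2\le\mu<1$, the activation threshold that guarantees recovery in every homogeneous network is of order $(1-\mu)^2n$. Above the explicit bound \eqref{cond}, the release thresholds can be chosen freely without endangering recovery. Below a constant multiple of $(1-\mu)^2n$, a long ring can collapse although no two systems ever share in both directions.

Several questions remain. The constant $c(\theta)$ produced by the proof is small, and we have not determined how $k^*$ depends on $\theta$. The collapse theorem covers one-directional rings, loads close to capacity and surges whose durations lie in a specified interval. It would be useful to know which other networks and incidents lead to a lasting wave. We have not determined whether the stationary distribution favors the wave or normal operation. Finally, both theorems assume exponential service and patience times.

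\end{document}
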